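# Understanding the Role of Positional Encoding in Transformer: Every Decaying Relative Encoding Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of layers, the number of attention heads and the embedding dimension of Transformer depend on the length of the memory. Tokens are real vectors, sequences are infinite, and errors are uniform. We prove that every strictly decaying relative positional encoding, including Alibi and the logarithmic encoding, can simulate every other relative encoding. The depth grows by a constant factor, and none of the three sizes depends on the range or the accuracy. Consequently, the fixed, adaptive and essentially sparse memories of Wang and E can be approximated arbitrarily well at a fixed size, and every continuous function of the last $T$ tokens at a size polylogarithmic in $T$. For Alibi, removing the dot product or using a single layer forces a size linear in $T$. The feed-forward width and the weights are unrestricted in all of these statements.

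## 1 Introduction

Transformer learns where tokens are from its positional encoding. Many relative positional encodings (RPE) are in use, including T5's bias (Raffel et al., 2020), Alibi (Press et al., 2022), KERPLE (Chi et al., 2022) and rotary encoding (Su et al., 2024). The choice among them is widely thought to decide which long-range dependencies a model can express.

Wang and E (2024) made this view quantitative. For a memory at distance $T$, their approximation bounds call for at least $e^{0.01T}$ attention (Attn) heads with linear RPE and $T^{1.01}$ with logarithmic RPE, and for more as the error decreases. They match light-tailed memories to the first encoding and heavy-tailed memories to the second. Their constructions for fixed memories use neither the dot product (DP) nor depth. Since these are upper bounds, three questions remain:

> **(i)** *Is one RPE more expressive than another, for comparable depth, heads and embedding dimension?*
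>
> **(ii)** *Must these sizes grow with the length of the memory or with the accuracy?*
>
> **(iii)** *What do DP and depth contribute when the memory positions are fixed?*

**In this work**, we answer these questions when the feed-forward (FFN) layers may be arbitrarily wide. **Our contributions** are the following.

- **The universality of decaying RPE.** A Transformer with any strictly decaying RPE simulates an $L$-layer Transformer with any other RPE in $O(L)$ layers. The heads and dimension needed are independent of both encodings and of the accuracy (Thm 3.1).
- **Sparse memories at a fixed size.** All three tasks of Wang and E can be solved to any accuracy at a size that depends only on the number of memories, their nesting and the token dimension (Thm 4.1).
- **The roles of DP and depth.** With linear RPE, retrieving one token at distance $T$ requires size $\Omega(T)$ without DP, at any depth. The same holds for one layer with DP (Prop 4.2).
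- **Dense memories at a polylogarithmic size.** Every continuous function of the last $T$ tokens can be approximated with $O(\log T)$ layers and $\mathrm{polylog}(T)$ heads and dimensions, without absolute positions or a first token (Thm 5.1).

## 2 Preliminaries

**Basic notations.** Let $[n]=\{1,\dots,n\}$ and $\mathrm{clip}(y)=\min\{1,\max\{0,y\}\}$. Vectors carry the maximum norm $|\cdot|$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

### 2.1 Sequence modeling

We use the setting of Wang and E (2024). Tokens lie in a compact set $\Omega\subset\mathbb R^d$, and inputs are sequences $X=(x_t)_{t\in\mathbb Z}\in\Omega^{\mathbb Z}$. A target has the form $\mathbf H_t(X)=f(x_t,x_{t-1},\dots)$. Errors are measured by $|||\mathbf H|||=\sup_{t,X}|\mathbf H_t(X)|$. Seen from $t$, the position $t-i$ has *lag* $i$.

### 2.2 Transformer architecture

**Transformer network.** An affine embedding into $\mathbb R^D$ is followed by $L$ layers. Each has a residual Attn block and a residual two-layer ReLU FFN. The last FFN is the readout and has no residual connection. With $H$ heads,

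$$
\mathbf{Attn}_t(X)=W_O\sum_{h=1}^H\sum_{i\ge0}\operatorname{softmax}_i\Big(\langle W_Q^hx_t,W_K^hx_{t-i}\rangle+p^h\phi(i)\Big)\,W_V^hx_{t-i}. \tag{1}
$$

The profile $\phi$ is fixed and the slopes $p^h>0$ are trainable. No rounding operation is used. The network is *DP-free* if all $W_Q^h$ and $W_K^h$ vanish.

**Decaying RPE.** We call $\phi$ *decaying* if it is finite and strictly decreasing on $\{1,2,\dots\}$, and $\sum_{i\ge1}e^{p\phi(i)}<\infty$ for some $p>0$. The value $\phi(0)$ may be finite or $-\infty$. Examples are the two profiles of Wang and E: $\phi_{\rm lin}(i)=-i$, and $\phi_{\log}(i)=-\log i$ with $\phi_{\log}(0)=-\infty$.

### 2.3 Expressive power via attention size

We call $(L,H,D)$ the *attention size*. It controls how many numbers a position stores and exchanges with other positions. Let $\mathcal{TF}^\phi_{(L,H,D)}$ be the Transformers of at most this size, with arbitrary FFN width and weights. Its closure $\overline{\mathcal{TF}}^\phi_{(L,H,D)}$ under $|||\cdot|||$ consists of the targets that this one size approximates to every accuracy.

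For a finite vocabulary, one steep head encodes a whole window in one real number, and the problem is trivial. For real tokens there are two obstacles. First, by the Borsuk–Ulam theorem, no continuous state of dimension less than $T$ determines $T$ real tokens, even roughly. Second, there is no first token to count from. On a periodic input all hidden states are periodic, so absolute positions cannot be recovered.

## 3 Arbitrary relative encodings

### 3.1 Problem formulation

**Relative layers.** A *relative layer* with state dimension $D$ and message dimension $B$ is a map

$$
h_t\ \longmapsto\ F\Big(h_t,\ \sum_{i\ge0}\psi_i(h_t,h_{t-i})\Big). \tag{2}
$$

Here $F:\mathbb R^{D+B}\to\mathbb R^D$ and $\psi_i:\mathbb R^{2D}\to\mathbb R^B$ are continuous, and $\sum_i\sup|\psi_i|<\infty$ on compact sets. The functions $\psi_i$ at different lags may be unrelated.

**Target class.** Let $\mathcal H^{\rm Rel}_{(L,D,B)}$, with $D\ge d$, consist of compositions of an affine embedding, $L$ relative layers and a continuous pointwise readout.

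**Examples.** (I) Consider softmax heads with scores $\langle W_Qh_t,R_iW_Kh_{t-i}\rangle+b_i$, where the matrices $R_i$ are bounded and $0<\sum_ie^{b_i}<\infty$. Listing numerators and denominators gives (2) with $B=H(D+1)$. This covers all decaying RPEs, and T5, rotary and learned encodings on windows of any length. (II) Convolutions with arbitrary $\ell^1$ kernels are relative layers.

### 3.2 Theoretical results and insights

**Theorem 3.1 (Universality of decaying RPE).** *For every decaying $\phi$ and all $L,D,B$,*

$$
\mathcal H^{\rm Rel}_{(L,D,B)}\ \subset\ \overline{\mathcal{TF}}^{\phi}_{(CL,\;CD^2,\;CD^2B)}.
$$

*In particular, $\overline{\mathcal{TF}}^{\phi'}_{(L,H,D)}\subset\overline{\mathcal{TF}}^{\phi}_{(CL,\,CD^2,\,CHD^3)}$ for any two decaying profiles $\phi,\phi'$ and $D\ge d$.*

The proof is in Appendix B. It suggests the following insights.

**RPE only has to supply an order.** The construction never approximates a memory kernel by the kernels $e^{p\phi}$. It uses only that a large slope makes each lag outweigh all larger lags together. The decay rate plays no role.

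**DP turns rounding failures into addresses.** A position can read a long stretch of rounded tokens as the digits of one number. This fails when some token lies on a rounding boundary, which continuity makes unavoidable. With DP, the reading position can choose the boundary, and we let this choice encode its question. A token on the boundary can then tell from its own value which question it will obstruct. It prepares its share of the answer in advance.

**Local anchors replace absolute positions.** The obstructing token must also know when the question will be asked. Some positions always succeed in rounding their whole window. Between them, a decaying sum decreases strictly, and its level crossings give a common origin of time.

## 4 Long but $M$-sparse memories

### 4.1 Problem formulation

We recall the three tasks of Wang and E (2024). The readout $f$ need only be continuous.

- **Task I (fixed).** $y_t=f(x_t,x_{t-T_1},\dots,x_{t-T_M})$.
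- **Task II ($K$-adaptive).** $y_t=f(x_t,x_{t-t_1},\dots,x_{t-t_M})$, where $t_m=g_m(x_t,x_{t-t_1},\dots,x_{t-t_{\min\{m-1,K\}}})$. Each $g_m$ is continuous on tuples of tokens, with values in $[T_m]$.
- **Task III (essentially sparse).** $y_t=f((X*\rho_1)(t),\dots,(X*\rho_M)(t))$, where $\rho_m\in\ell^1(\mathbb N)$.

### 4.2 Theoretical results and insights

**Theorem 4.1 (Fixed attention size).** *Let $\phi$ be decaying.*

*(A) Every target of Task I or Task III lies in $\overline{\mathcal{TF}}^\phi_{(C,\,Cd,\,CMd)}$.*

*(B) Every target of Task II lies in $\overline{\mathcal{TF}}^\phi_{(C(K+1),\,CMd,\,CMd)}$.*

Each approximation rate of Wang and E contains an Attn error that vanishes only as $H\to\infty$. Theorem 4.1 removes this term. It also removes their decay assumptions in Task III. In particular, linear RPE handles arbitrarily heavy summable tails.

**Proposition 4.2 (Necessity of DP and depth).** *Let $\Omega=[-1,1]$, $\mathbf H_t(X)=x_{t-T}$ and $\mathbf{TF}\in\mathcal{TF}^{\phi_{\rm lin}}_{(L,H,D)}$. Then $|||\mathbf H-\mathbf{TF}|||\ge1$ in each of the following cases:*

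*(A) $\mathbf{TF}$ is DP-free and $LHD<T$;*

*(B) $L=1$ and $H(D+1)<T$.*

Both results are proved in Appendix C.

**DP and depth matter even for fixed memories.** Error $1$ is what the zero function achieves. Thus wide FFN layers and exact arithmetic alone do not explain Theorem 4.1. With DP and constant depth, the required size drops from $\Omega(T)$ to $O(1)$.

## 5 Long and dense memories

### 5.1 Problem formulation

We now drop sparsity and additivity. For an arbitrary continuous $f$ and $T\ge2$, consider

$$
y_t=f(x_{t-T},x_{t-T-1},\dots,x_{t-2T}), \tag{3}
$$

$$
y_t=f(x_t,x_{t-1},\dots,x_{t-T+1}). \tag{4}
$$

Every target that is continuous in the product topology is a uniform limit of targets (4).

### 5.2 Theoretical results and insights

**Theorem 5.1 (Dense memories).** *Let $\phi$ be decaying.*

*(A) Every target (3) lies in $\overline{\mathcal{TF}}^\phi_{(C,\,Cd^2,\,Cd^2)}$.*

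*(B) For every $J\in\mathbb N_+$, every target (4) lies in $\overline{\mathcal{TF}}^\phi_{(CJ,\,D,\,D)}$ with $D=Cd^3J^5T^{3/J}$.*

The proof is in Appendix D. Taking $J=\lceil\log_2T\rceil$ gives depth $O(\log T)$ and dimension $O(d^3\log^5T)$.

**A superposition theorem for sequences.** As in Kolmogorov's theorem, a function of many variables is reduced to sums and functions of few variables. Here the reduction is approximate, causal and shift-invariant, and the same hidden states serve all output times.

## 6 Conclusion and Future Work

With DP and wide FFN layers, all decaying RPEs have the same expressive power, up to an overhead that is independent of the memory length. Sparse memories need no growth in attention size, and arbitrary memories need at most polylogarithmic growth.

The cost moves into the FFN layers and the weights. Our FFN layers implement tables of size at least exponential in $T$, and we do not bound the weights. The results therefore say nothing about parameter counts, finite precision or training. Encodings may well differ in those respects, and the constructions of Wang and E use far smaller FFN layers. We also prove no lower bound matching Theorem 5.1(B), and Proposition 4.2 covers only linear RPE.

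# Appendix

## A Detailed Related Works

**Approximation theory of Transformer.** The closest work is Wang and E (2024), whose model, norm and tasks we use. Yun et al. (2020) proved $L^p$ universality by rounding tokens and packing them into one number. Li et al. (2026) obtained fixed-size results in $L^p$, $p<\infty$, on sequences of fixed length. In such norms, inputs near rounding boundaries can be discarded. In the uniform norm they are the main difficulty.

Among uniform results, de Feo (2026) uses absolute positions and a number of head evaluations linear in the length. Furuya et al. (2026) use absolute positions and let the heads or the depth depend on the accuracy. Jiang and Li (2024) applied Kolmogorov's theorem to finite sequences, and Yu et al. (2025) studied head counts in one layer.

**Positional encoding.** Kazemnejad et al. (2023) recover positions by counting from a first token. Luo et al. (2022) showed that RPE cannot express some targets that depend on absolute position; our targets are shift-invariant. Guo et al. (2026) prove limitations of additive biases at finite precision. Chen et al. (2024) also allow arbitrary FFN layers, at finite precision.

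**Techniques.** Using several shifted grids, so that one avoids all boundaries, goes back to Kolmogorov (1957) and Ostrand (1965). Choosing reference positions from content is familiar in string algorithms (Kempa and Kociumaka, 2019). Proposition 4.2 is a standard use of the Borsuk–Ulam theorem, as in DeVore et al. (1989) and Wagstaff et al. (2022).

## B Proof of Section 3

Appendices B–D use the terminology and lemmas of Appendix E, which can be read first.

**Proposition B.1 (One layer).** *For tokens in a compact subset of $\mathbb R^d$, the sum $\sum_i\psi_i(x_t,x_{t-i})\in\mathbb R^B$ can be approximated to any uniform accuracy by a short program with $O(d^2)$ heads and $O(d^2B)$ registers.*

*Proof.* Fix $\epsilon\in(0,1/2)$. Truncate the sum to $i<T$, with error at most $\epsilon$. Modify the $\psi_i$ away from the token set so that they are bounded by some $\Psi\ge1$. Choose $\delta$ so that moving tokens by $\delta$ changes each $\psi_i$ by at most $\epsilon/T$.

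Build a source system with spacing $T$ and length $T$ (Lemma E.4), and its addresses (Lemma E.5). A second system, with spacing and length $1$, gives each position $t$ a list of $O(d)$ grid points $v$. Those of positive confidence are $\delta$-close to $x_t$.

A *reader* is a position $t$ holding a label $\ell=(\alpha,v)$, where the address $\alpha$ is valid at $t$. It suffices to let a reader compute $\sum_{i<T}\psi_i(v,x_{t-i})$ within $O(\epsilon)$. We can then run $O(d)$ readers at each position and average their outputs, using the address weights and the normalized confidences. Everything that other positions prepare below depends only on their own labels, so it is shared by all readers.

Fix a reader and let $j=j(\alpha)$. We say that position $t-j+m$ has *index* $m$. A position is *stale* if its index is negative.

**Step I. The tokens at lags at least $j$.** Place thresholds for all labels $(\alpha,v)$ in $[1/9,2/9]$, with $\eta\le1/27$. Label each channel by its confidence $c_{s,k}$.

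Each channel applies Locate to the address in its own label. If its label is $\ell$ and it is not stale, it learns its index $m$, and hence its lag $j-m$ from the reader. Its confidence is positive, so its word covers the reader's lags $j,\dots,T-1$. It stores a value $b_{s,k}$ within $\epsilon$ of

$$
\sum_{j\le i<T}\psi_i(v,x_{t-i}). \tag{5}
$$

All stored values are bounded by $T\Psi$.

Order the slots $(i,k)$ lexicographically, and give them weights $\nu_{i,k}=\omega_i\tau^k$. These are steep if $\tau$ is small and the $\omega_i$ are steep enough. With threshold sums at $\theta_\ell$ and label sums, the reader computes

$$
P=\sum\nu_{i,k}\,\kappa_{i,k}\,z_{t-i,k},\qquad Q=\sum\nu_{i,k}\,w^\ell(c_{t-i,k}),\qquad R=\sum\nu_{i,k}\,w^\ell(c_{t-i,k})\,b_{t-i,k}.
$$

If $0<\kappa<1$, the confidence is within $\eta$ of $\theta_\ell$, so $w^\ell=1$. If $\kappa>0$, the confidence is positive, so $z$ is a code. Since $\alpha$ is valid, some slot at a lag at most $j$ has confidence at least $1/3$, and there $\kappa=1$.

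Thus Lemma E.6 applies, and no slot up to $q^*$ is stale. If $\beta>0$, then $R/Q$ approximates (5). If $\beta<1$, the reader obtains a correct word and its lag, and evaluates (5) itself. Mixing the two results with weights $\beta$ and $1-\beta$ gives (5) within $2\epsilon$.

**Step II. Divide the remaining tokens.** The remaining sum is

$$
\sum_{i<j}\psi_i(v,x_{t-i})=\int_0^jG(u)\,du,\qquad G(u)=\psi_{j-\lceil u\rceil}\big(v,x_{t-j+\lceil u\rceil}\big).
$$

Place a second family of thresholds $\theta_\ell$ in $[-1/2,1/2]$. Label each pair $(s,e)$, $e\in[d]$, by its key $a_{s,e}$ from Lemma E.3. The pair applies Locate to its own address and obtains $m_{s,e}$. Its *reach* is

$$
r_{s,e}=w(a_{s,e})\,m_{s,e}\in[0,T].
$$

The reader's *workers* are the non-stale pairs with $s\le t$ and label $\ell$. For a worker, $m_{s,e}$ is the index of $s$. Order the workers lexicographically. Let $\sigma_{s,e}$ be the largest reach of an earlier worker, and $\sigma_*$ the largest reach of any worker. Empty maxima are $0$.

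Assign the possibly empty interval $(\sigma_{s,e},r_{s,e}]$ to the worker $(s,e)$, and $(\sigma_*,j]$ to the reader. These intervals partition $(0,j]$.

Suppose that $u$ is assigned to an owner of index $m$. Then $\lceil u\rceil\le m$. No key at an index $m'\in[\lceil u\rceil,m-1]$ is within $\eta$ of $\theta_\ell$. Such a key would have weight $1$, and would be an earlier worker with reach $m'\ge u$.

The owner therefore recovers the token of index $\lceil u\rceil$ within $\delta$. It uses its own token if $\lceil u\rceil=m$. Otherwise it uses Lemma E.3 with threshold $\theta_\ell$ and $i_0=1$. So its registers determine a step function $\hat G$, bounded by $\Psi$, that is within $\epsilon/T$ of $G$ on its interval.

**Step III. Compute the endpoints.** Let $\zeta=\epsilon/(dT\Psi)$. Each owner needs its left endpoint within $3\zeta$. Workers at its own position are handled locally, and so is the maximum over $e$. Hence fix $e$ and drop it from the notation.

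First, every worker $s$, of index $m$, tests whether its reach is a record. Regard labels as integers, and use the key $a'_s=(T+2)\ell_s+r_s$. With tolerance $\zeta$, compute

$$
E_s=\Big(S[a'>a'_s+\zeta;\,w(a)]-S[a'>(T+2)\ell_s+T+1;\,w(a)]\Big)\Big/\omega_m .
$$

Pairs with other labels contribute zero. If an earlier worker has reach at least $r_s+2\zeta$, its weight is at least $2\zeta/T$, so $E_s\ge\zeta/T$. If no earlier worker has reach above $r_s$, only stale pairs contribute, and steep weights give $E_s\le\zeta/(2T)$. Thus $\xi_s=\mathrm{clip}(2-2TE_s/\zeta)$ is $0$ in the first case and $1$ in the second.

Next, an owner of index $m$ uses label sums over lags $i\ge1$ to compute

$$
\hat\sigma=\frac{\Sigma^\ell[\,w(a)\,\xi\,r\,]}{\Sigma^\ell[\,w(a)\,\xi\,]+\sqrt\lambda\,\omega_m},
$$

where $\lambda$ is the steepness parameter in (7). Let $\sigma$ be the largest reach of a worker at an earlier position.

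- Suppose $\sigma\ge\zeta$. A worker attaining $\sigma$ has $\xi=1$ and weight at least $\zeta/T$. For small $\lambda$, all older terms and the term $\sqrt\lambda\,\omega_m$ are negligible beside it. More recent workers with $\xi>0$ have reach in $[\sigma-2\zeta,\sigma]$.
- Suppose $\sigma<\zeta$. Workers contribute at most $\zeta$ to $\hat\sigma$, and stale pairs at most $T\sqrt\lambda$.

In both cases $|\hat\sigma-\sigma|\le3\zeta$ for small $\lambda$. We replace $\hat\sigma$ by its positive part.

**Step IV. Collect the shares.** In one local step, each pair computes

$$
b'_{s,e}=\int_{\min\{\hat\sigma_{s,e},\,r_{s,e}\}}^{r_{s,e}}\hat G(u)\,du .
$$

This is bounded by $T\Psi$ and vanishes when $w(a_{s,e})=0$. The pair posts $b'_{s,e}/\omega_{j'-m_{s,e}}$, where $j'$ is the length of its own address and $\omega$ is interpolated linearly. The reader takes the $d$ label sums of the posted values.

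A worker has lag exactly $j-m_{s,e}$, so it contributes $b'_{s,e}$. A stale pair with label $\ell$ has lag greater than $j$ and posts at most $T\Psi/\omega_j$. By (7), all stale pairs together contribute at most $dT\Psi\lambda\le\epsilon$. Finally, the reader adds $\int_{\min\{\hat\sigma_*,j\}}^j\hat G$.

**The final bound.** Replacing $G$ by the functions $\hat G$ costs at most $\epsilon$. The at most $dT+1$ endpoint errors cost $O(\epsilon)$. With Step I, the total error is $O(\epsilon)$.

A position runs $O(d)$ channels, pairs and readers. Each uses $O(d)$ sums, with values of dimension $O(B)$, in $O(1)$ rounds. This gives the stated size. ∎

*Proof of Theorem 3.1.* A relative layer maps bounded sets of sequences to bounded sets, and is uniformly continuous on them. Apply Proposition B.1 to each layer, with token dimension $D$, on a ball that contains a neighborhood of its possible inputs. Apply $F$ in a local step, and reuse the registers for the next layer. The composition converges uniformly as the individual errors tend to zero. Lemma E.1 turns it into a Transformer. The last assertion follows from Example (I). ∎

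## C Proof of Section 4

*Proof of Theorem 4.1.* (A) Task I is Task III with $M+1$ indicator kernels. For each coordinate, apply Proposition B.1 to scalar tokens with $\psi_i(x,x')=(\rho_m(i)x')_m$. Run these $d$ programs in parallel, apply $f$ locally, and use Lemma E.1.

(B) Extend $f$ and the $g_m$ continuously. Once $t_m$ is in a register, coordinate $e$ of the required token is

$$
\sum_{i\le T_m}\mathrm{clip}(1-|t_m-i|)\,x_{t-i,e}.
$$

This is a sum of the form (2) on two-dimensional states. Proposition B.1 approximates it with $O(1)$ heads and registers. Retrieve the first $K$ memories in turn, and then the others in parallel. All steps are uniformly continuous on bounded sets, so the approximations compose. ∎

*Proof of Proposition 4.2.* Put $u\in\partial[-1,1]^T$ at positions $-T+1,\dots,0$, and zeros elsewhere.

In case (A), induction on the layers shows that all outputs at times $t\ge1$ depend on $u$ only through the vectors $\sum_{s\le0}e^{p^{(l,h)}s}x_s^{(l-1)}$. Here $x^{(l-1)}$ is the input to layer $l$. These are $LHD$ numbers.

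In case (B), all positions $t\ge1$ have the same query. Their outputs depend on $u$ only through each head's numerator and denominator, summed over $s\le0$ with weights $e^{p^hs}$. These are $H(D+1)$ numbers.

In both cases we have fewer than $T$ continuous functions of $u$. By the Borsuk–Ulam theorem they agree at some pair $u,-u$. Choose $s$ with $|u_s|=1$. At time $s+T\ge1$ the two outputs agree, while the targets are $1$ and $-1$. ∎

## D Proof of Section 5

We first compute source systems, and then use relative layers on their registers. The proof of Theorem 3.1 converts these layers into a program. Extend $f$ continuously and boundedly, and take $\delta$ so small that moving its arguments by $\delta$ changes it by at most $\epsilon$.

**A common step.** Consider a source system with spacing $n$ and a finite set of queries $v$. Place thresholds for the labels $(v,i)$, $0\le i<n$, in $[1/9,2/9]$, with $\eta\le1/27$. Label the channels by their confidences. For a position $t$ holding $v$, and for $0\le i<n$, set

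$$
\kappa_{i,k}=\mathrm{clip}\Big(\frac12+\frac{c_{t-i,k}-\theta_{v,i}}{2\eta}\Big),\qquad w_{i,k}=w^{(v,i)}(c_{t-i,k}). \tag{6}
$$

With any steep slot weights, the sums $P,Q,R$ of Lemma E.6 are messages of a relative layer. The hypotheses of that lemma hold, because a full source has $\kappa=1$. If $\beta<1$, position $t$ obtains a correct word and its lag. If $\beta>0$, it obtains an average of answers stored by channels at positions $s$ with label $(v,t-s)$ and positive confidence.

*Proof of Theorem 5.1(A).* Use spacing $T$, length $2T+1$ and a single query. A word at lag $i<T$ covers the lags $T,\dots,2T$. A channel with label $i$ evaluates $f$ on the corresponding letters and stores the result. When $\beta<1$, position $t$ does the same with the word it obtains. The mixture has error $O(\epsilon)$. This is one relative layer, with state dimension $O(d)$ and $B=3$. ∎

*Proof of Theorem 5.1(B).* Let $n_l=\lceil T^{1/J}\rceil^l$. For $0\le l<J$, build a source system with spacing $n_l$ and length $n_{l+1}$. Each has $\bar k=O(dT^{1/J})$ channels.

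A *level-$l$ query* is a grid word $v$ of length $h+n_l$, where $0\le h\le\sum_{l'<l}n_{l'}$. It is *true at $t$* if it is $\delta$-close to $(x_{t+h},x_{t+h-1},\dots,x_{t-n_l+1})$. Thus it includes a guess of the next $h$ tokens.

We define bounded answers $O_l(t,v)$ by downward induction. They will be within $(J-l+1)\epsilon$ of $y_{t+h}$ whenever $v$ is true at $t$. Since $n_J\ge T$, we let $O_J(t,v)$ be $f$ of the first $T$ letters of $v$.

Let $l<J$, and use (6) with the level-$l$ system and queries. Write $v\star_iz$ for the first $h+i$ letters of $v$, followed by the word $z$. A channel $(s,k)$ with label $(v,i)$ stores

$$
b_{s,k}=O_{l+1}(s,\ v\star_iz_{s,k}).
$$

If $v$ is true at $t=s+i$, then $v\star_iz_{s,k}$ is true at $s$. Both queries refer to the output $y_{t+h}$.

When $\beta<1$, position $t$ obtains a lag $i$ and a word $z$. Let $v'$ be the first $h+n_{l+1}$ letters of $v\star_iz$. If $v$ is true at $t$, so is $v'$. Hence

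$$
O_l(t,v)=(1-\beta)\,O_{l+1}(t,v')+\beta\,R/Q,
$$

clipped to $[-\sup|f|,\sup|f|]$, has the required accuracy.

A source system with spacing and length $1$ supplies true level-$0$ queries. Averaging their answers by confidence approximates $y_t$ within $(J+1)\epsilon$.

It remains to count. Each query has one successor at its own position, and each channel starts one new query. So a position holds $O(J\bar k)$ queries per level. Queries and the values $\beta$ do not depend on answers, so $J$ relative layers compute them in increasing order of $l$. Another $J$ layers compute the answers in decreasing order. The state dimension is $O(J^2\bar k)$ and the message dimension is $O(J\bar k)$. Theorem 3.1 gives $O(J)$ layers and $O(J^5\bar k^3)$ heads and dimensions. ∎

## E Key Lemmas about Attention

### E.1 Programs and threshold sums

A *register* is a real sequence computed from the input. Initially the registers hold the token coordinates and zeros. A *program* is a finite sequence of steps of two kinds.

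- A *local step* applies one continuous map to the registers at every position.
- An *attention step* runs heads (1) in parallel, with registers as queries, keys and values. It writes their outputs into zeroed registers.

All registers are bounded, uniformly in $t$ and $X$. A program is *short* if it has $O(1)$ attention steps. It has *cost* $O(N)$ if it uses $O(N)$ heads and registers.

By Tietze's theorem, a continuous rule on a closed set of register values extends to a local step with the same bounds. We encode finite objects by positive integers, so any function of finite objects is a local step. On invalid arguments it returns some bounded value. Quotients are extended in the same way from the sets on which we bound their denominators below.

**Lemma E.1 (Realization).** *The output of a program with $L$ attention steps, $H$ heads per step and $D$ registers lies in $\overline{\mathcal{TF}}^\phi_{(L+1,H,D)}$.*

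*Proof.* Leave the first Attn block idle. An attention step is an Attn block with $W_O=I$. For a local step $\Phi$, approximate $\Phi-\mathrm{id}$ by a ReLU network on a large ball; for the readout, approximate $\Phi$. Changing all scores by at most $\epsilon$ changes softmax weights by factors within $e^{\pm2\epsilon}$. So every step is uniformly continuous on bounded sequences, and the approximations compose. ∎

**Steep weights.** For large $p$, let $\omega_i=e^{p\phi(i)}$ for $i\ge1$, and $\omega_0=e^p\omega_1$. These weights are summable and strictly decreasing. One DP-free head and a local step compute $\sum_i\omega_ib_{t-i}$. For any $I$ and $\lambda>0$, dominated convergence gives a slope $p$ with

$$
\sum_{i'>i}\omega_{i'}\le\lambda\,\omega_i\qquad(0\le i\le I). \tag{7}
$$

We call the weights *steep* when $I$ exceeds all lags under discussion and $\lambda$ is small enough. Different computations may use different slopes. The error in the next lemma is always chosen after the weights, so it is negligible even relative to $\omega_I$.

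**Lemma E.2 (Threshold sums).** *Let $a,\theta$ be registers, $b$ a vector of registers, and $\eta,\epsilon>0$. One attention step with two heads, together with local steps, computes within $\epsilon$ a sum*

$$
S[a>\theta;\,b]_t=\sum_{i\ge0}\omega_i\,\kappa_{t,i}\,b_{t-i},\qquad\kappa_{t,i}\in[0,1].
$$

*Here $\kappa_{t,i}=1$ if $a_{t-i}\ge\theta_t+\eta$, and $\kappa_{t,i}=0$ if $a_{t-i}\le\theta_t-\eta$. The term $i=0$ may be omitted.*

We call $\eta$ the *tolerance*.

*Proof.* For $i\ge0$, write $\omega_i'=e^{p\phi(i)}$, $u_i=e^{\mu(a_{t-i}-\theta_t)}$ and $k_i=e^{-1/u_i}$. A DP-free head with values $e^{\mu a_s}$ gives $N=\sum\omega_i'u_i$.

The score $-1/u_i$ is the product of the query $-e^{\mu\theta_t}$ and the key $e^{-\mu a_{t-i}}$. Use it in a second head with values $(e^{\mu a_s},b_s)$. The softmax denominator cancels in the ratio of the two outputs. After local rescaling we obtain

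$$
\chi\,\frac N{N'}\sum_i\omega_i'k_ib_{t-i},\qquad N'=\sum_i\omega'_ik_iu_i,\qquad\chi=\mathrm{clip}(N/\Lambda-1).
$$

Since $0\le u-ue^{-1/u}\le1$, we have $0\le N-N'\le\sum\omega_i'$. Also $\chi>0$ implies $N>\Lambda$. For large $\Lambda$, independent of $\mu$, the output is therefore within $\epsilon/3$ of $\sum\omega_i'\chi k_ib_{t-i}$.

The term $i=0$ is known locally. Delete it, or replace it by $\omega_0\,\mathrm{clip}(\frac12+\frac{a_t-\theta_t}{2\eta})\,b_t$.

For $i\ge1$, let $\kappa_{t,i}$ be $1$ or $0$ in the two prescribed cases, and $\chi k_i$ otherwise. Choose $I'$ so that lags beyond $I'$ contribute at most $\epsilon/3$. Let $1\le i\le I'$ and $\mu\to\infty$. In the first prescribed case $N\ge\omega_ie^{\mu\eta}\ge2\Lambda$, so $\chi k_i\to1$. In the second case $k_i\to0$. Both limits are uniform. ∎

**Labels.** Given a finite set of labels and an interval, place thresholds $\theta_\ell$ in the interval at spacing $6\eta$. Define

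$$
w^\ell(a)=\mathrm{clip}\big(2-|a-\theta_\ell|/\eta\big),\qquad w=\sum_\ell w^\ell .
$$

A number $a$ *has label $\ell$* if $w^\ell(a)>0$. It has at most one label, and a local step computes it.

Suppose that $b_s=0$ whenever $w(a_s)=0$. The threshold sums at $\theta_\ell\pm3\eta$ are ambiguous only where $w=0$. Their difference gives a position holding $\ell$ the *label sum*

$$
\Sigma^\ell[b]_t=\sum_{i:\ a_{t-i}\text{ has label }\ell}\omega_i\,b_{t-i}.
$$

### E.2 Sources and anchors

Fix $\delta>0$. The *keys* of position $s$ are $a_{s,e}=\cos(\pi x_{s,e}/\delta)$, for $e\in[d]$.

**Lemma E.3 (Reading digits).** *Fix $I$, $\eta>0$, $i_0\in\{0,1\}$ and a register $\theta$ with values in $[-1/2,1/2]$. A short program of cost $O(d)$ computes $Z_t\in\mathbb R^d$, and there are continuous maps $\hat x_i$, $i_0\le i\le I$, with the following property. If all keys at lags $i_0,\dots,i$ are at distance at least $\eta$ from $\theta_t$, then $\hat x_i(Z_t)\in\delta\mathbb Z^d$ and $|\hat x_i(Z_t)-x_{t-i}|\le\delta$.*

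*Proof.* Treat one coordinate, and put $y=x_e/\delta$. Let $\mathrm{ev}(y)$ be the nearest even integer on $\{\cos\pi y\ge-1/2\}$. Let $\mathrm{od}(y)$ be the nearest odd integer on $\{\cos\pi y\le1/2\}$. Extend both continuously over the range of $y$, with a common bound $Y\ge1$. Lemma E.2 gives

$$
Z\approx\sum_{i\ge i_0}\omega_in_i,\qquad n_i=\mathrm{od}(y_{t-i})+\kappa_{t,i}\big(\mathrm{ev}(y_{t-i})-\mathrm{od}(y_{t-i})\big).
$$

Under the hypothesis, $n_{i_0},\dots,n_i$ are integers within $1$ of the corresponding values $y$. Take $\lambda=1/(8Y)$ in (7). Then $Z$ is within $\omega_i/4$ of $\sum_{i'\le i}\omega_{i'}n_{i'}$. For two different integer strings these sums differ by at least $3\omega_i/4$, as one sees from the first differing digit. So $\delta n_i$ is a locally constant function of $Z$ on a closed set. ∎

**Potentials.** Let $\varrho$ be a register in $[0,1]$ that equals $1$ somewhere among any $N$ consecutive positions. Its *potential* is $U_t=\sum_i\omega_i\varrho_{t-i}$, which lies in $[0,\bar U]$ with $\bar U=\sum_i\omega_i$. If $\varrho_t=0$, then

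$$
U_{t-1}-U_t=\sum_{i\ge0}(\omega_i-\omega_{i+1})\varrho_{t-1-i}\ \ge\ \gamma:=\min_{i<N}(\omega_i-\omega_{i+1})>0. \tag{8}
$$

**Source systems.** A *source system* with spacing $n$ and length $W$ has channels $k\in[\bar k]$. Each channel has a *confidence* $c_{t,k}\in[0,1]$ and a register $z_{t,k}\in[1,Y]$, for some integer $Y$. Two properties are required.

1. If $c_{t,k}>0$, then $z_{t,k}$ encodes a word in $(\delta\mathbb Z^d)^W$ that is $\delta$-close to $(x_t,\dots,x_{t-W+1})$.
2. Any $n$ consecutive positions contain a *full source*, meaning a channel with confidence $1$.

**Lemma E.4 (Sources).** *For all $n,W,\delta$, a short program of cost $O(d\bar k)$ computes a source system with $\bar k=O(d(1+W/n))$ channels.*

*Proof.* **Step I. One channel.** Given a threshold register $\theta$, use steep weights to compute

$$
\Delta=\frac1{\omega_{W-1}}\sum_{e\in[d]}\Big(S[a_{\cdot,e}>\theta-2\eta;\,1]-S[a_{\cdot,e}>\theta+2\eta;\,1]\Big).
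$$

Each key enters with a coefficient in $[0,1]$. The coefficient is $1$ within distance $\eta$ of $\theta_t$, and $0$ at distance at least $3\eta$.

So $\Delta\ge3/4$ if some key at a lag below $W$ is within $\eta$ of $\theta_t$. If all these keys are at distance at least $3\eta$, then $\Delta\le1/4$, and we call the threshold *clear*. Put $c=\mathrm{clip}(3/2-2\Delta)$. Compute $z$ from Lemma E.3, with $i_0=0$, in one local step. Property 1 holds, and a clear threshold gives $c=1$.

**Step II. Full sources with some bounded spacing.** Let $\tau_\pm(a)=a/8\pm1/4$. Use $2d$ channels with thresholds $\tau_\pm(a_{t,e})$. Choose $m$ with $2^m>d(mW+1)$, and let $\eta=8^{-m-1}$.

Suppose that no threshold is clear at any position in $[t-mW,t]$. Then for each key $a$ at such a position, and each sign, some key fewer than $W$ steps back is within $3\eta$ of $\tau_\pm(a)$. Start from $a_{t,1}$ and follow any sequence of $m$ signs. This leads to a key in $[t-mW,t]$ within $4\eta$ of the corresponding $m$-fold image of $a_{t,1}$.

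The sets $\tau_\pm([-1,1])$ are $1/4$ apart. So the $2^m$ images are at least $2\cdot8^{-m}>8\eta$ apart. We have found $2^m$ distinct keys among $d(mW+1)$, which is impossible. Hence these channels have spacing $N=mW+1$.

**Step III. Spacing $n$.** Let $c_t$ be the largest confidence from Step II. Let $U$ be the potential of $\varrho_t=\mathrm{clip}(2c_t-1)$. Then replace each confidence $c$ from Step II by $\mathrm{clip}(2c)$.

Add $k'=\lfloor d(1+W/n)\rfloor+1$ channels with thresholds

$$
\theta_{t,k}=\frac{U_t+k\gamma/k'}{2\bar U+2\gamma},\qquad0\le k<k'.
$$

Suppose that $n$ consecutive positions have no full source among the old channels. Then $\varrho=0$ on them. By (8), their $nk'$ new thresholds are at least $7\eta':=\gamma/(k'(2\bar U+2\gamma))$ apart. Give the new channels tolerance $\eta'$. Each key then prevents at most one of these thresholds from being clear. At most $d(n+W)<nk'$ keys are involved, so some threshold is clear. ∎

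**Lemma E.5 (Anchors).** *Consider a source system with spacing $n$. There is a finite set of addresses $\alpha$, each with a length $j(\alpha)\in\{0,\dots,n-1\}$, and a notion of validity at $t$, with the following properties.*

*(A) If $\alpha$ is valid at $t$, some channel at a position in $[t-j(\alpha),t]$ has confidence at least $1/3$.*

*(B) A short program Locate, of cost $O(1)$, takes an address $\alpha$ at position $s$ and returns a number in $[0,j(\alpha)]$. If $\alpha$ is valid at $t$ and $t-j(\alpha)\le s\le t$, this number is $s-t+j(\alpha)$.*

*(C) A short program of cost $O(1)$ gives each position four candidates, with nonnegative weights that sum to $1$. Every candidate of positive weight is an address valid at that position.*

*Proof.* Let $c_t=\max_kc_{t,k}$. Let $U$ be the potential of $\mathrm{clip}(3c_t-2)$, and put $\eta=\gamma/30$. All further sums use steep weights and tolerance $\eta$.

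An address is a pair $(u,j)$ with $u\in6\eta\mathbb Z\cap[-\gamma,\bar U]$ and $0\le j<n$. It is *valid at $t$* if the conclusion of (A) holds and

$$
U_{t-j}\ge u+\eta,\qquad U_{t-i}\le u-\eta\quad(0\le i<j).
$$

For (B), put $m=s-t+j$. Then $S[U>u;1]_s$ lies in $[\frac34\omega_m,\frac54\omega_m]$. These intervals are disjoint, so a local step recovers $m$. Clip the result to $[0,j]$.

For (C), let $i_1$ be the least lag with $c>1/3$, and $i_2$ the least lag with $c\ge2/3$. Then $i_1\le i_2<n$. By (8), the values

$$
U_t<U_{t-1}<\dots<U_{t-i_2} \tag{9}
$$

are at least $\gamma$ apart. Compute the average $\bar u$ of the $U_{t-i}$ with weights $\omega_i\,\mathrm{clip}(3c_{t-i}-1)$. By steepness, $\bar u$ is within $\eta$ of $[U_{t-i_1},U_{t-i_2}]$.

Give each $u\in6\eta\mathbb Z$ the preliminary weight $\max\{0,\,10\eta-|u-\bar u+15\eta|\}$. Each of the four classes modulo $24\eta$ has at most one point in $[\bar u-25\eta,\bar u-5\eta]$, and a local step computes it. These points are the candidates.

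A candidate satisfies $U_{t-i_2}\ge u+4\eta$, and $U_{t-i}\le u-4\eta$ for $i<i_1$. Suppose that no value in (9) is within $\eta$ of $u$. Then the least lag $j$ with $U_{t-j}>u$ lies in $[i_1,i_2]$. So $(u,j)$ is valid, and $j$ is recovered as in (B).

To test this condition, compute the ratio $S[U>u+2\eta;1]/S[U>u-2\eta;1]$. It is at most $1/4$ if some value in (9) is within $\eta$ of $u$. It is at least $3/4$ if all are at distance at least $3\eta$. Multiply the preliminary weight by $\mathrm{clip}(2\cdot\text{ratio}-1/2)$.

At least two candidates have preliminary weight at least $4\eta$. At most one value in (9) comes within $3\eta$ of the candidate interval, and it is closer than $3\eta$ to at most one candidate. So the final weights sum to at least $4\eta$, and we normalize them. ∎

### E.3 Reading a code or a prepared answer

**Lemma E.6 (Handover).** *Consider slots $q=0,1,\dots$ carrying $\kappa_q,w_q\in[0,1]$, $z_q\in[1,Y]$ and uniformly bounded vectors $b_q$. Assume that:*

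- *$z_q$ is an integer whenever $\kappa_q>0$;*
- *$w_q=1$ whenever $0<\kappa_q<1$;*
- *there is a first slot $q^*$ with $\kappa_{q^*}=1$, and $q^*\le I$.*

*Given $\epsilon>0$, take sufficiently steep weights $\nu_q$ and sufficiently accurate values of*

$$
P=\sum\nu_q\kappa_qz_q,\qquad Q=\sum\nu_qw_q,\qquad R=\sum\nu_qw_qb_q .
$$

*Then $\beta=\mathrm{clip}(8YQ/P-2)$ has the following properties.*

*(A) If $\beta<1$, a continuous function of $P$ returns $(q^*,z_{q^*})$.*

*(B) If $\beta>0$, then $R/Q$ is within $\epsilon$ of a convex combination of the $b_q$ with $q\le q^*$ and $w_q>0$.*

*Proof.* Take $\lambda\le1/(4Y)$ in (7). Let $q_0\le q^*$ be the first slot with $\kappa_{q_0}>0$. Then $\nu_{q^*}\le P\le2Y\nu_{q_0}$.

If $\beta<1$, then $Q<3P/(8Y)\le\frac34\nu_{q_0}$. So $w_{q_0}<1$, which forces $\kappa_{q_0}=1$ and $q_0=q^*$. Hence $P\in\nu_{q^*}[z_{q^*},z_{q^*}+\frac14]$. These closed intervals are disjoint for different pairs $(q^*,z_{q^*})$, which proves (A).

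If $\beta>0$, then $Q>\nu_{q^*}/(4Y)$. The slots after $q^*$ therefore carry at most a fraction $4Y\lambda$ of $Q$. This proves (B) for small $\lambda$.

Since $P\ge\nu_I$, and both arguments leave a positive margin, sufficiently small errors in $P,Q,R$ are harmless. ∎

## F Some Background and Proof Preparation

The proofs use three classical results.

**Lemma F.1 (Tietze).** *A continuous function from a closed subset of $\mathbb R^n$ to a closed interval extends continuously to $\mathbb R^n$, with values in the same interval.*

**Lemma F.2 (Leshno et al., 1993).** *Two-layer ReLU networks are uniformly dense in the continuous functions on any compact subset of $\mathbb R^n$.*

**Lemma F.3 (Borsuk–Ulam).** *If $\Phi:\partial[-1,1]^n\to\mathbb R^k$ is continuous and $k<n$, then $\Phi(u)=\Phi(-u)$ for some $u$.*
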